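# Exact Sampling, Computability and Polynomial Drift Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random walk in $\mathbb Z_+^d$ with jumps in $\{-1,0,1\}^d$ and rational transition probabilities that depend only on the current face. Let $\tau$ be its return time to the origin. We ask when the stationary distribution can be sampled by an algorithm that is given $d$, the transition probabilities, and a non-negative polynomial of degree $k$ satisfying Foster's drift condition off the origin. One algorithm samples exactly whenever $P(\tau>n)=o(n^{-(k-1/2)})$, with no knowledge of a tail bound. For every $k\ge2$ this is sharp: if $o$ is replaced by $O$, no algorithm can guarantee any fixed total variation error below $1/2$. We also construct a single such walk, with a quadratic drift function, whose stationary probability of the origin is not computable. It has no exact sampler at all. Thus the moment of order larger than one required by Blanchet and Meng (2005) cannot be lowered to a first moment, even when the chain is completely known.

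## 1 Introduction

Let $X=(X_n:n\ge0)$ be a Markov chain on $\mathbb Z_+^d$ with kernel $P$. The *face* of a state $w$ is the set $\{i:w_i>0\}$. We work with two conditions.

**1.** The increments of $X$ lie in $\{-1,0,1\}^d$. Their probabilities are rational and depend only on the current face.

**2.** There is a polynomial $h$ with rational coefficients and degree at most $k$, non-negative on $\mathbb Z_+^d$, such that
$$Ph(w)\le h(w)-1\qquad\text{for all } w\ne0. \tag{1}$$

We call a chain satisfying condition 1 a *walk*, and we call $h$ a *Foster polynomial of degree $k$*. Walks are standard models for queueing networks, where quadratic drift functions are a common way of proving stability (Kumar and Meyn (1995)). Throughout, $X_0=0$ and $\tau=\min\{n\ge1:X_n=0\}$. Under condition 2 the origin is reached from every state, $E\tau<\infty$, and the unique stationary distribution is
$$\pi(w)=\sum_{n\ge0}P(X_n=w,\ \tau>n)/E\tau. \tag{2}$$
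An *algorithm* is a Turing machine with access to fair coin flips.

Blanchet and Meng (2005) showed that a Harris chain can be sampled exactly given its regeneration epochs, a lower bound on the probability of regenerating in one step, and a bound on a moment of the regeneration time of order larger than one. Inequality (1) is the first of their drift conditions, with the origin as the small set. It bounds $E\tau$ only, so they call on a second drift function or on a geometric drift condition. Flegal and Herbei (2012) implemented the method under geometric drift. Lee, Doucet and Łatuszyński (2014) obtained finite expected running time for a class of uniformly ergodic chains with an atom.

We determine how much can be done with (1) alone. Under conditions 1 and 2, our results are the following.

i) A single algorithm, given the walk and $h$, samples exactly from $\pi$ whenever $P(\tau>n)=o(n^{-(k-1/2)})$ (Theorem 2).

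ii) For $k\ge2$, with the dimension part of the input, no algorithm samples even approximately from all walks with $P(\tau>n)=O(n^{-(k-1/2)})$ (Theorem 6). So a known moment bound can be replaced by the bare assumption $E\tau^p<\infty$ if and only if $p\ge k-1/2$.

iii) There is one walk with a quadratic Foster polynomial for which $\pi(0)$ is not computable (Theorem 8). This cannot happen if $h$ is linear, or is quadratic and either convex or of quadratic growth in every direction of the orthant (Proposition 9).

Asmussen, Glynn and Thorisson (1992) proved impossibility results for samplers that only observe simulated paths. Such arguments do not apply to an algorithm that can read the transition probabilities. The closest earlier work is that of Gamarnik (2002, 2007), whose model of a walk and whose encoding of counter machines we use. He showed that stability is undecidable, and that exact comparison of a stationary probability with a rational number is undecidable even when a linear drift function is supplied. In the latter setting, as he points out, $\pi$ can still be approximated to any accuracy. Statement iii) shows that approximation itself fails one degree higher.

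Without a drift function, it is known that a halting computation can be made to trigger a rare and very long delay. Kaminski and Katoen (2015) use this to prove hardness results for expected running times, and our weighting of halting computations goes back to Specker (1949). The difficulty here is that the delay must be paid for by one polynomial of prescribed degree, at every state of the lattice, while the tail of $\tau$ stays at the critical order.

Section 2 gives the algorithm. Section 3 constructs the walks used for the lower bounds, which are proved in Section 4. Section 5 treats the quadratic polynomials for which no tail assumption is needed.

## 2 A Sampling Algorithm

Let $K(w,w')=P(w,w')1(w'\ne0)$. Put $V(w)=h(w)$ for $w\neq0$ and $V(0)=1+Kh(0)$. By (1), $KV\le V-1$ everywhere, and in particular $E\tau\le V(0)$. The following algorithm runs Doob's transform of $K$ by $V$. All of its probabilities are rational, so it can be carried out with fair coins.

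**Algorithm 1**

STEP 1 Set $w=0$.

STEP 2 With probability $1/V(w)$, return $w$. With probability $K(w,w')V(w')/V(w)$, replace $w$ by $w'$ and repeat STEP 2. With the remaining probability, go to STEP 1.

Its behavior is governed by
$$R_n=E(V(X_n);\tau>n).$$

**Proposition 1** *Under conditions 1 and 2, Algorithm 1 halts almost surely if and only if $R_n\to0$. In that case its output has law $\pi$, and the mean number of executions of STEP 2 is $\sum_nR_n/E\tau$.*

**Proof.** Call each run that begins with STEP 1 a trial. The factors of $V$ telescope, so a trial is at $w$ after $n$ moves with probability $K^n(0,w)V(w)/V(0)$. Hence it makes at least $n$ moves with probability $R_n/V(0)$, and it is almost surely finite exactly when $R_n\to0$. By (2), it returns $w$ with probability
$$\sum_nK^n(0,w)/V(0)=\pi(w)E\tau/V(0).$$
If $R_n\to0$, the output therefore has law $\pi$, and the number of trials is geometric with mean $V(0)/E\tau$. Wald's identity gives the last claim. ■

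The condition $R_n\to0$ says that the harmonic part of $V$ vanishes at the origin. It also appears in the certificates of Bahari Kordabad et al. (2026). Since $h(X_n)=O(n^k)$, it holds when $E\tau^k<\infty$, which is the type of hypothesis in the optional stopping theorem of Wang, Hoffmann and Reps (2021). We gain half a power because $h(X_n)$ can grow only through its martingale part. The argument is a discrete relative of the criterion of Azéma, Gundy and Yor (1980).

From now on,
$$\gamma=k-1/2 .$$

**Theorem 2** *Assume conditions 1 and 2. If $P(\tau>n)=o(n^{-\gamma})$, then Algorithm 1 halts almost surely and its output has law $\pi$. If $k\ge2$ and $P(\tau>n)=O(n^{-p})$ for some $p>\gamma+1$, then its mean number of steps is finite.*

**Proof.** Consider the martingale
$$M_n=\sum_{i<n\wedge\tau}\big(h(X_{i+1})-Ph(X_i)\big).$$
For $n\ge1$, (1) gives $h(X_n)\le Ph(0)+M_n$ on $\{\tau>n\}$. The coordinates of $X_i$ are at most $i$ and the jumps are bounded. So the square of the $i$th summand is at most $\kappa(i+1)^{2k-2}$ for a constant $\kappa$. Orthogonality of the increments and the Cauchy–Schwarz inequality yield
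$$R_n\le Ph(0)P(\tau>n)+\Big(\kappa P(\tau>n)\sum_{i<n}(i+1)^{2k-2}P(\tau>i)\Big)^{1/2}. \tag{3}$$
Under the first hypothesis the sum is $O(n^\gamma)$, because $2k-2-\gamma=\gamma-1>-1$. Thus $R_n\to0$.

Under the second hypothesis we may lower $p$ so that $\gamma+1<p<2k-1$. Then (3) gives $R_n=O(n^{\gamma-p})$, which is summable. Both claims follow from Proposition 1. ■

For $k=1$ the first hypothesis always holds, since $E\tau<\infty$.

## 3 A Critical Random Walk

Fix $k\ge2$ and put $r=k-1$. The idea is to keep two registers $x$ and $y$, whose contribution to the drift function is proportional to $yx^r$. In each round $x$ is nearly doubled, while $y$ performs a fair random walk and is then thinned by the factor $2^{-r}$. The mean of $yx^r$ stays bounded below, although the probability that $y$ survives to time $n$ is $O(n^{-\gamma})$. If an auxiliary computation ever halts, the walk spends $yx^r$ further steps before returning to the origin.

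The auxiliary computation is a *driver*. This is any walk $(D_j:j\ge0)$, not necessarily stable, started at a vector $D_0$ of zeros and ones, with one distinguished coordinate. We say that the *alarm is on* when that coordinate is positive. Let $J\in\{0,1,\dots,\infty\}$ be the first $j$ at which it is on.

Fix a driver, an integer $N\ge4^{k+3}$ and a rational $\theta\in(0,1/2]$. The walk $X$ has the following coordinates, $d$ in all:

- *registers* $x,u,v,z,c_0,\dots,c_r$, where we also write $y$ for $c_r$;
- a *flag* $e_q$ for each *mode* $q\in\{A,B,T,T_1,\dots,T_r\}$;
- $N$ *seeds*;
- the coordinates of the driver.

It moves by four rules. Coordinates that are not mentioned do not change.

**(a)** At the origin it stays put with probability $1-\theta$. Otherwise it sets every seed and $e_B$ to 1, and sets the driver to $D_0$.

**(b)** If some seed is positive, the first positive seed decreases by 1, and $x$ and $y$ increase by 1.

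**(c)** Suppose that all seeds vanish, that exactly one flag $e_q$ is positive, and that the condition in a row of mode $q$ below holds. Then that row is executed. A change of mode from $q$ to $q'$ subtracts 1 from $e_q$ and adds 1 to $e_{q'}$.

**(d)** In every other case, all positive coordinates decrease by 1.

| Row | Mode | Condition | Move | New mode |
|---|---|---|---|---|
| 1 | $B$ | $u=v=z=0$; $x,y>0$; alarm off | $x-1,\ y-1$; one driver step | $A$ |
| 2 | $A$ | $x,y>0$; $z=0$ | $x-1,\ u+1,\ v+1$; $y\pm1$ with a fair sign | $A$ |
| 3 | $A$ | $x=0$; $y>0$ | $y-1$; with probability $2^{-r}$ also $z+1$ | $A$ |
| 4 | $A$ | $x=y=0$ | none | $B$ |
| 5 | $B$ | $u+v>0$; $c_0=\dots=c_r=0$ | $x+1$; $u-1$ if $u>0$, otherwise $v-1$ | $B$ |
| 6 | $B$ | $u=v=0$; $z>0$ | $z-1,\ y+1$ | $B$ |
| 7 | $B$ | $u=v=z=0$; $x,y>0$; alarm on | none | $T$ |
| 8 | $T$ | $u=v=z=0$; $x,c_0>0$ | $c_0-1$ | $T$ |
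| 9 | $T$ | $u=v=z=0$; $x,c_i>0$; $c_0=\dots=c_{i-1}=0$ | $c_i-1$ | $T_i$ |
| 10 | $T_i$ | $x>0$; $z=0$ | $x-1,\ u+1,\ v+1,\ c_{i-1}+1$ | $T_i$ |
| 11 | $T_i$ | $x=0$ | none | $T$ |
| 12 | $T$ | $u,v>0$; $z=0$ | $x+1,\ u-1,\ v-1$ | $T$ |

In rows 9–11, $1\le i\le r$. The conditions within each mode are mutually exclusive and depend only on the face, and only positive coordinates are ever decreased. So $X$ satisfies condition 1.

**Proposition 3** *The walk $X$ has a Foster polynomial of degree $k$ with non-negative integer coefficients. It can be written down from $k$, $N$ and the dimension of the driver.*

**Proof.** Put $L=3(2x+u+v)$ and $\widetilde L=6(x+u+v)$, and define
$$G=\sum_{i=0}^rc_iL^i+z\widetilde L^{\,r},$$
$$F_A=3x+u+v+2y+z+2,\qquad F_B=u+v+z+1,$$
$$F_T=u,\qquad F_{T_i}=x(L^{i-1}+2)+u+1 .$$
The polynomial $g=G+\sum_qe_qF_q$ has degree $k$ and non-negative integer coefficients. We first show that its drift is at most $-1$ under rule (c).

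Consider a row with mode $q$ and new mode $q'$. A superscript $+$ denotes a value after the move. The drift of $g$ equals
$$a+b+(e_q-1)(EF_q^+-F_q),\qquad\text{where } a=EG^+-G,\quad b=EF_{q'}^+-F_q .$$
The last term matters because (1) must also hold at states with $e_q>1$. It suffices to check that $a+b\le-1$ and $EF_q^+\le F_q$.

*Rows 2, 3, 5, 6 and 12.* Here $q'=q$. We have $b=-2+2^{-r}$ in row 3 and $b=-1$ in the others. Also $a=0$, for the following reasons.

- In rows 2 and 12, $z=0$, $L$ is unchanged, and $y$ has zero drift.
- In row 3, $x=0$, so $\widetilde L=2L$ and $a=-L^r+2^{-r}(2L)^r$.
- In row 5, all $c_i$ vanish and $\widetilde L$ is unchanged.
- In row 6, $L=\widetilde L$.

*Rows 4, 7 and 11.* No register moves, so $a=0$ and $F_q$ is unchanged. The conditions of these rows give $b=-1$.

*Rows 8 and 10.* Here $q'=q$. In row 8, $a=-1$ and $b=0$. In row 10, $z=0$ and $L$ is unchanged, so $a=L^{i-1}$ and $b=-L^{i-1}-1$.

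*Row 9.* Here $L=6x\ge6$ and $F_T$ is unchanged. We have $a=-6xL^{i-1}$ and $b=x(L^{i-1}+2)+1\le4xL^{i-1}$.

*Row 1.* Here $F_B$ is unchanged and $b=3x+2y-4$. The terms $c_iL^i$ with $i<r$ do not increase, and
$$yx^r-(y-1)(x-1)^r=x^r+(y-1)\big(x^r-(x-1)^r\big)\ge x+y-1 .$$
Hence $a\le-6(x+y-1)$ and $a+b\le2-3x-4y\le-1$.

Now let $\sigma$ be the sum of the seeds. Obtain $g^*$ from $g$ by substituting $x+\sigma$ for $x$ and $y+\sigma$ for $y$, and then adding $\sigma$. Under rule (b), $g^*$ decreases by exactly 1. Under rule (c), $\sigma=0$ and $g^*=g$. Under rule (d), $g^*$ does not increase, since its coefficients are non-negative. Finally, put
$$h(w)=(d+1)g^*(w)+\sum_{i=1}^dw_i .$$
The coordinate sum increases by at most $d$ under (b) and (c), and decreases by at least 1 under (d). This proves (1) at every $w\neq0$. ■

We next follow an excursion from the origin. After one step of rule (a) and $N$ steps of rule (b), the walk is in mode $B$ with $x=y=N$ and all other registers zero. Call this checkpoint 0.

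Suppose that at checkpoint $j$ we have $(x,y)=(x_j,Y_j)$ with $Y_j>0$, the driver is at $D_j$, and the alarm is off. Round $j$ then proceeds as follows.

- Row 1 removes one unit from each of $x$ and $y$.
- Row 2 copies $x$ into both $u$ and $v$, while $y$ makes $x_j-1$ steps of a simple random walk.
- Row 3 thins $y$ into $z$.
- Rows 4–6 move $u+v$ into $x$ and $z$ into $y$.

If some of $y$ survives the random walk and the thinning, the walk reaches checkpoint $j+1$. Otherwise it reaches, within this round, a state where no row applies. Rule (d) then removes the flag and continues to apply until the walk is at the origin.

Accordingly, define $x_0=Y_0=N$ and $x_{j+1}=2(x_j-1)$. To obtain $Y_{j+1}$, run a simple random walk absorbed at 0 for $x_j-1$ steps from $(Y_j-1)^+$, and keep each unit of the result with probability $2^{-r}$. The sequence $(Y_j)$ is independent of the driver. An excursion reaches checkpoint $j$ exactly when $j\le J$ and $Y_j>0$. We have $x_j=2^j(N-2)+2$, so, using induction for the last inequality,
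$$x_j-1\ge2^jN/2,\qquad x_j\le2^jN,\qquad Y_j\le x_j. \tag{4}$$

**Lemma 4** *For all $j\ge0$,*
$$P(Y_j>0)\le2^k\sqrt N\,2^{-\gamma j}\qquad\text{and}\qquad x_j^r\,EY_j\ge(N/2)^k .$$

**Proof.** The absorbed random walk is a martingale, so
$$EY_{j+1}=2^{-r}\big(EY_j-P(Y_j>0)\big). \tag{5}$$
In particular, $EY_j\le N2^{-rj}$.

Let $S_m$ be a sum of $m$ independent fair signs. By reflection, a simple random walk from $s\ge0$ stays positive through step $m$ with probability $P(-s<S_m\le s)$. The interval contains $s$ integers of the parity of $m$, each of probability at most $m^{-1/2}$. By (4),
$$P(Y_{j+1}>0)\le EY_j/\sqrt{x_j-1}\le\sqrt{2N}\,2^{-\gamma j}=2^k\sqrt N\,2^{-\gamma(j+1)} .$$
This proves the first bound, which is trivial for $j=0$.

Iterating (5) and using $\gamma=r+1/2$, we obtain
$$2^{rj}EY_j=N-\sum_{i<j}2^{ri}P(Y_i>0)\ge N-2^k\sqrt N\sum_{i\ge0}2^{-i/2}\ge N-2^{k+2}\sqrt N\ge N/2 .$$
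The second bound now follows from (4). ■

**Proposition 5** *The return time of $X$ has the following properties.*

*(i) If $J=\infty$ almost surely, then $P(\tau>n)=O(n^{-\gamma})$ and $E\tau\le1+\kappa_k\theta N^{3/2}$, where $\kappa_k$ depends only on $k$.*

*(ii) If $J$ is a finite constant, then $\tau$ is bounded.*

*(iii) For every driver and every $n\ge0$,*
$$E(\tau-n)^+\ge\theta(N/2)^k\,P(n\le J<\infty). \tag{6}$$

**Proof.** In round $j$, rows 1 and 4 are used at most once. Row 2 is used at most $x_j-1$ times, and each of rows 3, 5 and 6 at most $2(x_j-1)$ times. So the round lasts at most $7\cdot2^jN$ steps. During it every coordinate is at most $2^{j+1}N$, the driver's being at most $j+2$.

Hence, if $J=\infty$ and $Y_j=0$, the total time including the final use of rule (d) satisfies
$$\tau\le1+N+7N(2^j-1)+2^jN\le8N2^j .$$
Thus $P(\tau>8N2^j)\le\theta P(Y_j>0)$, and Lemma 4 gives the tail bound in (i). Since $P(\tau>1)=\theta$, we also have
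$$E\tau\le1+8N\theta+\theta\sum_{j\ge0}8N2^jP(Y_j>0).$$
Lemma 4 and $\gamma\ge3/2$ give the rest of (i).

Now suppose that $J=j<\infty$ and that checkpoint $j$ is reached. This happens no earlier than time $j$. Row 7 is executed, and the rest of the excursion is deterministic. Each passage through rows 9–12 exchanges one unit of $c_i$ for $x_j$ units of $c_{i-1}$ and restores $x,u,v$. Row 8 removes one unit of $c_0$. So after finitely many steps all $c_i$ vanish, row 8 has been used exactly $Y_jx_j^r$ times, and rule (d) takes the walk to the origin.

Together with the bounds on the rounds and $Y_j\le x_j$, this proves (ii). By independence, it also gives
$$E(\tau-n)^+\ge\theta\sum_{j\ge n}P(J=j)\,x_j^r\,EY_j,$$
and (iii) follows from Lemma 4. ■

## 4 Lower Bounds

A *counter machine* has finitely many counters and finitely many instructions. Each instruction either increments a counter, or branches according to whether a counter is zero and decrements it if it is not, or halts. We use two classical facts (Minsky (1967)). It is undecidable whether a given machine halts when started with empty counters. There is also a fixed machine for which the set $H$ of inputs $m\ge1$ on which it halts is undecidable, the input being placed in its first counter.

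As in Gamarnik (2002), a counter machine is a walk. Use one coordinate for each counter and one for each instruction, the latter equal to 1 for the current instruction and 0 for the others. The face then determines the next move. On faces that do not single out an instruction, let the walk stay put. Taking the halting instruction as the alarm makes this walk a driver, and $J$ is the halting time.

If an algorithm halts almost surely, then the probability of any output can be computed from the input to any accuracy. Indeed, one can enumerate the finite strings of coin flips on which it halts until their total probability is as close to 1 as desired.

**Theorem 6** *Fix $k\ge2$ and $0\le\varepsilon<1/2$. No algorithm has the following property: given any walk, of any dimension, with $P(\tau>n)=O(n^{-(k-1/2)})$, and given a Foster polynomial of degree $k$ for it, the algorithm halts almost surely and its output is within $\varepsilon$ of $\pi$ in total variation.*

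**Proof.** Take $N=m^4$ and $\theta=m^{-7}$ for a large integer $m$. Given a counter machine started with empty counters, use it as the driver in Section 3. The walk and its Foster polynomial can be computed from the machine. By Proposition 5(i) and (ii), the tail hypothesis holds whether or not the machine halts.

If the machine does not halt, then $E\tau\le1+\kappa_k/m$. If it halts, (6) with $n=0$ gives $E\tau\ge m/4$. Since $\pi(0)=1/E\tau$, we can fix $m$, depending only on $k$ and $\varepsilon$, so that $\pi(0)>1/2+\varepsilon$ in the first case and $\pi(0)<1/2-\varepsilon$ in the second.

The supposed algorithm would return the origin with probability strictly above $1/2$ in the first case and strictly below $1/2$ in the second. Computing this probability with increasing accuracy would decide whether the machine halts. ■

**Corollary 7** *Fix $k\ge2$ and $p\ge1$. There is an algorithm that samples exactly from $\pi$, given any walk with $E\tau^p<\infty$ and a Foster polynomial of degree $k$ for it, if and only if $p\ge k-1/2$.*

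**Proof.** If $p\ge\gamma$, then $E\tau^p<\infty$ implies $P(\tau>n)=o(n^{-\gamma})$, and Theorem 2 applies. If $p<\gamma$, every walk in Theorem 6 has $E\tau^p<\infty$. ■

These statements concern one algorithm for a whole class of walks. An individual walk with a finite moment of order larger than one always has an exact sampler, since a bound on that moment can be built into the algorithm of Blanchet and Meng. With only a first moment, even this fails.

**Theorem 8** *There is a walk with all transition probabilities in $\{0,1/2,1\}$ and $P(\tau=1)=1/2$, having a quadratic Foster polynomial with non-negative integer coefficients, for which $\pi(0)$ is not a computable real number. No algorithm samples exactly from its stationary distribution. Nor does any algorithm, on input a rational $\varepsilon>0$, sample within total variation distance $\varepsilon$ of it.*

**Proof.** Take $k=2$, $N=4^5$ and $\theta=1/2$. The driver is the machine with halting set $H$, preceded by one random instruction. That instruction increments the first counter and then, with equal probabilities, either repeats itself or starts the machine. So the machine receives input $m$ with probability $2^{-m}$. The claims about the transition probabilities and the polynomial follow from Section 3.

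For $m\in H$, let $t_m$ be the running time of the machine on input $m$. Since $\theta(N/2)^2\ge1$, (6) gives
$$E(\tau-n)^+\ge2^{-m}\qquad\text{whenever } m\in H\text{ and } t_m\ge n. \tag{7}$$
On the other hand,
$$E(\tau-n)^+=1/\pi(0)-E(\tau\wedge n)\longrightarrow0,$$
and $E(\tau\wedge n)$ is a rational number that can be computed from $n$.

Suppose that $\pi(0)$ were computable. Given $m$, we could then find $n$ with $E(\tau-n)^+<2^{-m}$. By (7), running the machine for $n$ steps would decide whether $m\in H$, a contradiction. Either kind of sampler would make $\pi(0)$ computable. ■

For this walk the regeneration epochs are visible, a cycle has length one with probability $1/2$, and $E\tau\le V(0)$ is an explicit bound. Of the three requirements of Blanchet and Meng, only the order of the moment has been relaxed.

## 5 Quadratic Drift Conditions

The quadratic part of the polynomial in Theorem 8 vanishes along the $x$-axis, while its gradient there does not. We close by showing that some degeneracy of this kind is necessary.

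Write a quadratic Foster polynomial as $h(w)=w^\top Qw+\ell^\top w+h(0)$, with $Q$ symmetric. Since $h\ge0$ on the lattice, scaling gives $w^\top Qw\ge0$ on $\mathbb R_+^d$. Such a matrix is called *copositive-plus* (Cottle, Pang and Stone (1992)) if
$$w\in\mathbb R_+^d\ \text{ and }\ w^\top Qw=0\quad\text{imply}\quad Qw=0 .$$
This covers $Q=0$, every positive semidefinite $Q$, and every $Q$ whose form is strictly positive on $\mathbb R_+^d\setminus\{0\}$. The second half of the next proof is the standard power argument for passage-time moments; see Aspandiiarov, Iasnogorodski and Menshikov (1996).

**Proposition 9** *Suppose that a walk has a Foster polynomial of degree 2 whose matrix $Q$ is copositive-plus. Then $E\tau^p<\infty$ for some $p>1$, and Algorithm 1 samples exactly from $\pi$.*

**Proof.** Below, $\kappa$ denotes constants that may change from line to line. The form $w^\top Qw$ is a quadratic function of $Qw$. By hypothesis, that function is strictly positive on the cone $Q\mathbb R_+^d$ away from 0. The cone is finitely generated, hence closed, so compactness gives $|Qw|^2\le\kappa\,w^\top Qw$ on $\mathbb R_+^d$.

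For $w\in\mathbb Z_+^d$, let $s=\lfloor w/2\rfloor$ coordinatewise. Since $h(s)\ge0$,
$$2s^\top Qs=h(2s)-2h(s)+h(0)\le h(2s)+h(0)\le h(w)+\kappa(1+|Qw|).$$
Also $|Qw|\le2|Qs|+\kappa$. Hence $|Qw|^2\le\kappa(1+h(w)+|Qw|)$, which implies $|Qw|^2\le\kappa(1+h(w))$.

Put $Z_n=1+h(X_n)+n/2$. A jump from $w$ changes $h$ by at most $\kappa(1+|Qw|)$. So there is $\beta\ge1$ with $(Z_{n+1}-Z_n)^2\le\beta Z_n$. For $1\le n<\tau$, the drift of $Z$ is at most $-1/2$. Let $p=1+1/(2\beta)$. For $t\ge-1$, concavity of $(1+t)^{p-1}$ gives
$$(1+t)^p\le1+pt+(p-1)t^2 .$$
Therefore, for $1\le n<\tau$,
$$E(Z_{n+1}^p\mid X_0,\dots,X_n)\le Z_n^p-\tfrac p2Z_n^{p-1}+(p-1)\beta Z_n^{p-1}\le Z_n^p .$$
Thus $EZ_{n\wedge\tau}^p\le EZ_1^p<\infty$. Fatou's lemma gives $E\tau^p<\infty$. Hölder's inequality gives $R_n\le\kappa P(\tau>n)^{1-1/p}\to0$, and Proposition 1 completes the proof. ■

**Remark** The threshold $k-1/2$ is sharp for the class of all Foster polynomials of degree $k\ge2$. We have not determined the threshold for polynomials comparable to $|w|^k$ with $k\ge3$, nor the least dimension in which Theorem 8 holds. The walks of Section 3 have transient states, although (1) holds at those states too. Restricting to the class of the origin gives an irreducible chain with the same stationary distribution.
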